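# Neural Car Control Between Two Cars: The Exact Room a Safe Controller Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prebet, Teuber and Platzer verified a control envelope for the ABZ'25 highway case study against one car that drives either ahead or behind. This article determines what it takes to be safe against both at once. The neighbours may drive arbitrarily, except that they always leave free room $G$. The controller brakes, idles or accelerates, and each action is held for an adversarial time of at most $T$. We assume, as in the case study, that acceleration and maximal braking have a common magnitude $A$, that braking with $b\le A$ is guaranteed, and that the speed limit satisfies $V\ge 4AT$. We prove that, starting at rest midway between the neighbours, collisions can be avoided forever if and only if
$$G\ \ge\ \frac{V^2}{2}\Big(\frac1b-\frac1A\Big)+\frac94VT-\frac9{16}AT^2 .$$
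The same value is the smallest worst-case following distance of any safe controller. A memoryless controller attains it, and ReLU networks come arbitrarily close. For the case study it is about 193.85 m, whereas every controller obeying the published monitor needs at least 219.63 m. For controllers that may switch actions between observations, we determine the threshold for all parameter values.

## 1 Introduction

This paper determines how far the guarantees of Prebet, Teuber and Platzer [1] for the ABZ'25 case study can be extended. Their differential dynamic logic (dL) model keeps an ego car with a neural network (NN) controller clear of one other car. If that car is ahead, the fallback is to brake. If it is behind, the fallback is to accelerate. With a car on each side, neither fallback is safe indefinitely, and no controller survives unless the neighbours leave some room. We ask how much.

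**Contributions.** Call the constants *standard* if $A_{\min}=A_{\max}=|B_{\max}|=A$ and $V\ge4AT$. The guaranteed braking $b=|B_{\min}|\in(0,A]$ remains arbitrary, and both configurations evaluated in [1] are standard. Let
$$G^*=\frac{V^2}{2}\Big(\frac1b-\frac1A\Big)+\frac94VT-\frac9{16}AT^2. \tag{1}$$
For standard constants and the three actions of [1], we provide: *i)* a memoryless controller that is safe with room $G^*$, and a ReLU network for every larger room (Theorems 1 and 2); *ii)* an environment that defeats every controller, with any amount of memory, when the room is below $G^*$ (Theorem 3); *iii)* a strictly larger lower bound for controllers that obey the monitor of [1] (Theorem 4). For arbitrary constants, we also provide *iv)* the threshold for controllers that may change their action between observations (Theorem 5).

These results also matter with no car behind. A controller that always brakes is safe there, so one wants to know how closely a safe controller can follow. This turns out to be the same question (Lemma 1), and $G^*$ is the best upper bound on the gap that training or shielding can ever guarantee.

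**Related Work.** Stopping-distance conditions for one car ahead are well established [1–4]. We take them, and the change of reference frame for a car behind, from [1]. The efficiency of verified cruise controllers was studied in [5], and [6] bounds the gap from both sides for a particular car-following law. Unlike these works, we optimise the worst-case gap over all controllers. Ó'Dúnlaing [7] gave planning algorithms for a body with bounded acceleration among moving obstacles on a line. The closest formulation is the tracking error bound of FaSTrack [8], which is the value of a pursuit game with continuous feedback and is generally computed numerically. Control envelopes for hybrid games can also be synthesised symbolically [9]. We know of no earlier exact value for the sampled game considered here. Section 5 uses the idea of following a delayed copy of the leader, familiar from Newell's model [10].

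## 2 Background

This section restates the runs of the hybrid program of [1] as a game, so that no knowledge of dL is needed. It then reduces two neighbours to one. We write $z_+=\max(z,0)$.

### 2.1 The Highway Model

Let $A=A_{\max}$, $\alpha=A_{\min}$, $B=|B_{\max}|$ and $b=|B_{\min}|$, where $0<\alpha\le A$ and $0<b\le B$. All cars have length $L$ and speeds in $[0,V]$. The environment drives the other cars with piecewise constant accelerations in $[-B,A]$.

The ego car observes positions and speeds at times chosen by the environment, starting at time $0$ and at most $T$ apart. At each observation, a *three-action controller* chooses *brake*, *idle* or *accelerate* as an arbitrary function of the history. The environment picks an acceleration in $[-B,-b]$, $\{0\}$ or $[\alpha,A]$, respectively. This acceleration is held until the next observation, except that the speed saturates at $0$ and $V$.

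For one other car ahead, let $y=x_o-x_e-L$ be the gap, $v$ the ego car's speed and $w$ the other car's speed. Thus $y'=w-v$.

**Definition 1 (Corridor).** A controller *keeps corridor $G$* from an initial state if $0\le y\le G$ holds throughout every run. If no initial state is named, one such state is required to exist.

The *mirrored* variables are $\bar y=G-y$, $\bar v=V-v$ and $\bar w=V-w$. They satisfy $\bar y'=\bar w-\bar v$. Mirroring therefore gives the same game with braking and accelerating exchanged.

*Example.* Let $A=B$ and let observations be $T$ apart. Suppose the other car accelerates during the first half of each cycle and brakes during the second. It has the same speed $w$ at every observation, but its average speed is $w+AT/4$. An ego car idling between these two speeds always sees a slower car ahead, yet falls behind without bound. This effect accounts for the quarter in the coefficient $9/4$ of Formula (1).

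### 2.2 Cars Ahead and Behind

A front car and a rear car *leave room $G$* if they start at rest and always satisfy $x_f-x_r\ge 2L+G$.

**Lemma 1 (Two Neighbours).** If a controller keeps corridor $G$ from $(y,v,w)=(y_0,0,0)$, then an ego car starting at rest at $(x_f+x_r)/2+G/2-y_0$ can avoid all neighbours that leave room $G$. Conversely, if an ego car between the neighbours can avoid all such neighbours, then corridor $G$ can be kept.

*Proof.* The virtual car $x_o=(x_f+x_r)/2+L+G/2$ obeys the speed and acceleration bounds. Keeping corridor $G$ behind it means $|x_e-(x_f+x_r)/2|\le G/2$. This keeps both neighbours at distance at least $L$.

Conversely, the rear car can move up until $x_f-x_r=2L+G$, stop, and then copy the front car. From then on, avoiding both cars means keeping corridor $G$ behind the front car. ∎

## 3 An Optimal Controller for the ABZ Highway Case Study

This section constructs a controller that keeps corridor $G^*$. We give an invariant for each side of the corridor (Section 3.1) and tests under which an action preserves it (Section 3.2). We then show that the two sides always agree on some action (Section 3.3), and derive the safety results (Section 3.4).

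Throughout Sections 3 and 4 the constants are standard, and we choose units with $A=T=1$. Put $\beta=1/b$ and $\delta=\beta-1\ge0$. Then $V\ge4$ and
$$G^*=G_0+\frac{\delta V^2}{2},\qquad G_0=\frac94V-\frac9{16}.$$

### 3.1 Modelling One Side of the Corridor

A *side* is a triple $(g,s,r)$ with $g'=r-s$ and $|r'|\le1$. The *front side* is $(y,v,w)$ and the *rear side* is $(\bar y,\bar v,\bar w)$. All definitions and lemmas of Sections 3.1 and 3.2 apply to both, **with $\beta=1$ and $\delta=0$ on the rear side**.

During a control cycle, a side makes one of three moves:

- Move 0: $-1\le s'\le-1/\beta$ until $s=0$, after which $s$ stays $0$.
- Move 1: $s'=0$.
- Move 2: $0\le s'\le1$.

Brake, idle and accelerate are moves $0,1,2$ on the front side and moves $2,1,0$ on the rear side. The worst-case stopping distances for these moves are
$$\Phi_0(s)=\frac{\beta s^2}{2},\qquad \Phi_1(s)=s+\frac{\beta s^2}2,\qquad \Phi_2(s)=\int_0^1\min(s+t,V)\,dt+\frac\beta2\min(s+1,V)^2 .$$
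Define
$$k=r-s+\tfrac34,\qquad \ell(s)=\tfrac34s-\tfrac9{32},\qquad \varphi(k)=\tfrac14\min(k_+^2,k_+).$$
We will use the identity $s^2/2=\ell(s)+(s-\frac34)^2/2$. We will also use $0\le\varphi'\le\frac12$, $\varphi'(k)\le k_+/2$ and $\varphi(k)\le k^2/4$. Derivatives are understood piecewise.

**Definition 2 (Invariant).** A side is *good* if
$$g\ge0,\qquad g+\frac{r^2}2\ge\Phi_0(s),\qquad P:=g-\beta\ell(s)-\varphi(k)\ge0. \tag{2}$$

The first two conditions are the usual stopping-distance invariant. The third excludes states in which each side could be protected separately, but no single action protects both.

### 3.2 Safety Conditions

For $j\in\{1,2\}$, define the two *thresholds of index $j$* by
$$Q_j=\Phi_j(s)-\frac{r^2}2,\qquad M_j=\beta\ell(s)+\frac j4+\Big(j+\frac{3\delta}2-k\Big).$$
A side *passes test $j$* if $g\ge Q_j$ and $g\ge M_j$. Since $\varphi(k)\ge j/4$ for $k\ge j$, a good side that passes test $j$ satisfies
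$$g-\beta\ell(s)\ \ge\ \frac j4+\Big(j+\frac{3\delta}2-k\Big)_+ . \tag{3}$$

**Lemma 2 (Preservation).** A good side stays good during move 0. If it passes test $j\in\{1,2\}$, it stays good during move $j$ for one time unit.

*Proof.* Subscript $0$ on a state variable denotes its value at the start of the move.

*The first two conditions.* We have $(g+r^2/2)'=r(1+r')-s\ge-s$. During move 0, $\Phi_0(s)'\le-s$. During move $j\in\{1,2\}$ and for $\tau\le1$,
$$\int_0^\tau s\,dt+\Phi_0(s(\tau))\le\Phi_j(s_0)\le g_0+r_0^2/2.$$
In both cases the second condition persists. If $g$ were negative, that condition would give $r>s$ and hence $g'>0$. So $g$ cannot become negative.

We make two observations about $P$.

(a) If $k\le0$, then $0\le r\le s-\frac34$. The second condition gives $g\ge\beta\ell(s)+\delta(s-\frac34)^2/2$, so $P\ge0$.

(b) If $k>1$ and $s'=0$, then $P'\ge k-\frac34-\frac14>0$.

*Move 0.* If $s>0$ and $k>0$, then $-\beta\ell(s)'\ge\frac34$ and $k'\le2$. Hence $P'\ge k-2\varphi'(k)\ge0$. If $s=0$ and $k\le1$, then $P\ge\frac9{32}-\frac14>0$. Together with (a) and (b), this shows that $P'\ge0$ whenever $P<0$. So $P$ stays nonnegative.

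*Move 1.* By (a) and (b), it suffices to consider a time $\tau\le1$ with $0\le k(\tau)\le1$. Put $z_0=k_0-1$ and $z=k(\tau)-1\in[-1,0]$. Among functions with $|k'|\le1$ and these endpoint values, the integral is smallest when $k$ first falls and then rises at unit rate. As $g'=k-\frac34$, this gives
$$g(\tau)-g_0\ \ge\ \frac{\tau(z_0+z)}2+\frac{\tau(1-\tau)}4+\frac{(z-z_0)^2}4 .$$
Formula (3) gives $g_0-\beta\ell(s_0)\ge\frac14+(-z_0)_+$. Adding these inequalities and subtracting $\varphi(k(\tau))=(1+z)^2/4$ yields
$$P(\tau)\ \ge\ (-z_0)_++z_0\,\frac{\tau-z}2+\frac{z_0^2}4+(1-\tau)\Big(\frac\tau4-\frac z2\Big).$$
This is nonnegative because $0\le(\tau-z)/2\le1$ and $z\le0$.

*Move 2.* For fixed $r$, the expression $P$ increases with $g$ and decreases with $s$, since $\varphi'<3\beta/4$. We may therefore bound it below using the motion $s=s_0+t$, ignoring the speed limit. For this motion, $-2\le k'\le0$. Put $k_1=k(\tau)$, $D=k_0-k_1\ge0$ and $\lambda=\frac32+\frac34\delta$. Then
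$$P(\tau)=g_0-\beta\ell(s_0)+\int_0^\tau(k-\lambda)\,dt-\varphi(k_1).$$
If $k_1\ge\lambda$, the integrand is nonnegative and $\varphi(k_1)\le\varphi(k_0)$. Hence $P(\tau)\ge P(0)\ge0$.

If $k_1<\lambda$, then $k(t)\ge\max(k_0-2t,k_1)$ and $\tau\le1$ show that the integral is at least $k_1-\lambda+D^2/4$. With $\xi=(2+\frac32\delta-k_0)_+$, Formula (3) gives
$$P(\tau)\ \ge\ \tfrac12-\lambda+\tfrac14D^2+\big(\xi+k_1-\varphi(k_1)\big).$$
The function $\psi(k)=k-\varphi(k)$ has slope at least $\frac12$, and $k_1+\xi\ge2-D+\frac32\delta$. So the bracket is at least
$$\psi(k_1+\xi)\ \ge\ \psi(2-D)+\tfrac34\delta\ \ge\ 1-\tfrac14D^2+\tfrac34\delta.$$
Thus $P(\tau)\ge0$. ∎

A test cannot fail when the gap on its side is growing fast enough. Call $M_j$ *live* if $k\le j+3\delta/2$, and call $Q_j$ *live* if $k\le j+\delta V/2$.

**Lemma 3 (Live Thresholds).** On a good side, every threshold that exceeds $g$ is live.

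*Proof.* If a threshold of index $j$ is not live, then $k>j$, so $g\ge\beta\ell(s)+j/4$. For $M_j$, this immediately gives $g\ge M_j$.

For $Q_j$, put $r_j=s+j-\frac34$, so that $r-r_j=k-j>\delta V/2$ and $\frac14\le r_j\le V$. Using $\Phi_2(s)\le s+\frac12+\frac\beta2(s+1)^2$ and expanding gives
$$\Phi_j(s)\le\beta\ell(s)+\frac j4+\frac{r_j^2+\delta c_j}2,\qquad c_1=(s-\tfrac34)^2,\quad c_2=(s+\tfrac14)^2+\tfrac32 .$$
We have $c_j\le Vr_j$. Indeed, $c_j\le r_j^2$ unless $j=1$ and $s<\frac14$, in which case $c_1\le\frac9{16}\le V/4$. Therefore $r^2\ge r_j^2+\delta Vr_j\ge r_j^2+\delta c_j$. It follows that $Q_j\le\beta\ell(s)+j/4\le g$. ∎

### 3.3 Combining the Two Sides

**Lemma 4 (Compatibility).** Fix $v,w\in[0,V]$ and $j\in\{1,2\}$. Let $N$ be a live front threshold of index $j$, and let $\bar N$ be a live rear threshold of index $3-j$. Then $N+\bar N\le G^*$.

*Proof. Step 1: $\delta=0$.* The two sides are now symmetric. Let $s$ and $r=s+u$ be the speeds on the side of index 2. The other side has speeds $V-s$ and $V-s-u$. Liveness on both sides means $-\frac14\le u\le\frac54$. The thresholds are
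$$\begin{aligned}Q_2&=1+(2-u)s-\tfrac12u^2\quad(s\le V-1), & M_2&=\tfrac34s+\tfrac{47}{32}-u,\\ Q_1&=(1+u)(V-s)-\tfrac12u^2, & M_1&=\tfrac34(V-s)+\tfrac7{32}+u.\end{aligned}$$
Fix $u$. On $[V-1,V]$ we have $\partial_sQ_2=(V-s)-(s+u)<0$, so all four sums are nonincreasing there. On $[0,V-1]$ they are affine. Comparing slopes leaves the following candidates for their maxima.

| Sum | at $s=$ | Value | largest at $u=$ |
|---|---|---|---|
| $Q_2+Q_1$ | $0$ | $(1+u)V+1-u^2$ | $5/4$ |
| $Q_2+Q_1$ | $V-1$ | $(2-u)V+2u-u^2$ | $-1/4$ |
| $Q_2+M_1$ | $V-1$ | $(2-u)V+2u-\frac12u^2-\frac1{32}$ | $-1/4$ |
| $M_2+Q_1$ | $0$ | $(1+u)V+\frac{47}{32}-u-\frac12u^2$ | $5/4$ |
| $M_2+M_1$ | any | $\frac34V+\frac{27}{16}$ | any |

For $V\ge4$, the first four values are monotone in $u$ and equal $G_0$ at the stated endpoint. The fifth is smaller than $G_0$.

*Step 2: $\delta\ge0$.* The rear threshold does not depend on $\delta$. Write $N=N^0+\delta E$, where $N^0$ is the front threshold for $\delta=0$. For $Q_1$, $Q_2$ and $M_j$, respectively,
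$$E=\tfrac12v^2,\qquad E=\tfrac12\min(v+1,V)^2,\qquad E=\ell(v)+\tfrac32 .$$
In each case $E\le V^2/2$. If the front side has $k\le j$, Step 1 gives $N^0+\bar N\le G_0$, and we are done.

Otherwise, write $w=\rho+t$ with $\rho=v+j-\frac34\in(0,V)$ and $t=k-j>0$. Step 1 applies at the speeds $(v,\rho)$. As functions of $w$, the rear thresholds have slope $V-w$ or $1$, and the front thresholds have slope $-w$ or $-1$. So for $w\ge\rho$ the sum has slope at most $V-\rho$, and
$$N+\bar N\ \le\ G_0+\delta E+(V-\rho)t .$$
If $N=Q_j$, then $E\le\rho^2/2$ and $t\le\delta V/2$. The last two terms sum to at most $\delta(\rho^2+V^2-V\rho)/2\le\delta V^2/2$.

If $N=M_j$, then $E\le\frac34\rho+\frac32$ and $t\le\frac32\delta$. They sum to at most $\frac32\delta(V+1)\le\delta V^2/2$, since $V\ge4$. ∎

### 3.4 Safety Proofs

The controller idles whenever both sides permit it:

> **if** the rear side fails test 1: *accelerate*
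> **else if** the front side fails test 1: *brake*
> **else**: *idle*

**Theorem 1 (Safety).** For standard constants and $G\ge G^*$, this controller keeps corridor $G$ from every state in which both sides are good. These states include $(y,v,w)=(G/2,0,0)$.

*Proof.* Suppose both sides are good at an observation. If the front side failed test $j$ and the rear side failed test $3-j$, Lemmas 3 and 4 would give $G=y+\bar y<G^*$, a contradiction.

So the front side passes test 2 whenever the controller accelerates, and the rear side passes test 2 whenever it brakes. In both cases the opposite side makes move 0. When the controller idles, both sides pass test 1. By Lemma 2, both sides stay good until the next observation. In particular, $y\ge0$ and $\bar y\ge0$.

At $(G/2,0,0)$, Formula (2) holds on both sides because $G/2\ge\frac34V$. ∎

As in [1], an NN controller has three outputs and selects the action with the largest one.

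**Theorem 2 (Neural Control).** For standard constants and $G>G^*$, some ReLU network with one hidden layer keeps corridor $G$ from every state in which both sides are good.

*Proof.* These states form a compact set $X$. Let $C_j\subseteq X$ be the set where $y$ is at most some live front threshold of index $j$. Define $\bar C_j$ likewise for $\bar y$ and the rear side. These sets are closed, and by Lemma 3 they contain all states of $X$ that fail the corresponding test. By Lemma 4 and $G>G^*$, the sets $C_j$ and $\bar C_{3-j}$ are disjoint.

Choose a continuous function that is $1$ on $\bar C_1$ and $-1$ on $C_2$, and another that is $1$ on $C_1$ and $-1$ on $\bar C_2$. ReLU networks with one hidden layer approximate every continuous function uniformly on a compact set [11]. Let $f_{\rm acc}$ and $f_{\rm brake}$ be such approximations with error below $1$, and use the outputs $(f_{\rm brake},0,f_{\rm acc})$.

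If the network accelerates, then $f_{\rm acc}\ge0$, so the state is outside $C_2$. If it brakes, the state is outside $\bar C_2$. If it idles, both functions are nonpositive, so the state is outside $C_1\cup\bar C_1$. Lemma 2 applies to both sides in each case. ∎

## 4 Lower Bounds for Safe Control

This section shows that no controller improves on Theorem 1. We first force the controller to accelerate at prescribed speeds (Section 4.1). We then use this against arbitrary controllers (Section 4.2) and against the monitor of [1] (Section 4.3). From here on, $\Phi_2$ refers to the front side.

### 4.1 Forcing an Acceleration

**Lemma 5 (Forcing).** Let $\mu\le1$, $\nu\ge\frac12$ and $\mu<\nu<\mu+\frac14$. If a three-action controller keeps some corridor $G$, then in some run it chooses *accelerate* at an observation with $\bar v=\mu$ and $\bar w=\nu$.

*Proof.* The other car first stops and waits. The ego car can then travel at most $G$, and its speed is Lipschitz, so $v\to0$. Once $v\le\nu-\mu$, the other car accelerates fully for $V-\nu$ time units. The environment places an observation at the end. There, $\bar w=\nu$ and $\bar v\ge\mu$.

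The environment restores these two conditions at every later observation, until the desired choice occurs. Consider the potential
$$W=y+\tfrac12(\bar v-\nu)^2\ \le\ G+\tfrac12V^2,$$
and recall that $y'=\bar v-\bar w$.

If the controller accelerates with $\bar v>\mu$, the cycle lasts $\min(1,\bar v-\mu)$ and the other car keeps its speed. Then $W$ is constant. At most $\lceil V\rceil$ such cycles can occur in a row.

If the controller idles or brakes, the cycle lasts $1$, and braking has full force. The other car drives as in the example of Section 2.1, which is possible because $\nu\ge\frac12$. The average of $\bar w$ is $\nu-\frac14$, so $y$ grows by at least $\mu-\nu+\frac14>0$. The second term of $W$ is unchanged by idling. Braking raises $\bar v$ from some $m_0\ge\mu$ to $m_1=\min(m_0+1,V)\ge\mu+1$. Since $m_1\ge m_0$ and $m_0+m_1>2\nu$, the second term does not decrease.

As $W$ is bounded, only finitely many cycles of either kind can occur. The controller must therefore eventually accelerate with $\bar v=\mu$. ∎

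### 4.2 Arbitrary Controllers

**Theorem 3 (Optimality).** For standard constants, no three-action controller keeps a corridor $G<G^*$ from any initial state.

*Proof.* Suppose a controller keeps corridor $G$. Define
$$F=y+\tfrac12w^2-\Phi_2(v),\qquad R=\bar y+\tfrac12\bar w^2-\bar v-\tfrac12\bar v^2 .$$
At a reachable observation, the controller can accelerate only if $F\ge0$. Otherwise, the environment holds the action for one time unit, supplies only braking force $b$ afterwards, and brakes the other car fully. The ego car travels at least $\Phi_2(v)$ and the other car travels $w^2/2$, so $y$ becomes negative.

Similarly, it can idle or brake only if $R\ge0$. Otherwise, the action is held for one time unit while the other car accelerates to $V$ and stays there. Then $\int\bar v\ge\bar v_0+\bar v_0^2/2$ and $\int\bar w=\bar w_0^2/2$, so $\bar y$ becomes negative.

It therefore suffices to reach an observation with $F<0$ and $R<0$. Let
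$$\Gamma(\nu)=\tfrac12\delta V^2+(1+\nu)V+1-\nu^2 .$$
Since $\Gamma(5/4)=G^*>G$, we can choose $\nu\in(1,\frac54)$ with $\Gamma(\nu)>G$. Apply Lemma 5 with $\mu=1$, and measure time from the resulting observation. Using $\Phi_2(v)=V-\bar v^2/2+\beta V^2/2$ for $\bar v\le1$, we obtain
$$F(0)+R(0)=G-\Gamma(\nu)<0 .$$
Also $F(0)\ge0$, because the controller accelerates, and $R(0)\ge\nu^2/2-\frac32>-1$. Hence $F(0)<1$.

Now the other car brakes fully. For $0\le t\le\frac14$ we have $\bar v=1-t$ and $\bar w=\nu+t$, so
$$F'=-v-\bar v=-V,\qquad R'=2\bar w+1\le4\le V .$$
Thus $F+R$ stays negative. At time $F(0)/V<\frac14$ we have $F=0$ and $R<0$. Slightly later both are negative, and the environment places the next observation there. ∎

Lemma 1 and Theorems 1 and 3 together give the main result.

**Corollary 1.** For standard constants, let the ego car start at rest midway between its neighbours. A three-action controller that avoids all neighbours leaving room $G$ exists if and only if $G\ge G^*$.

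### 4.3 Controllers That Obey the Published Monitor

Behind another car, the monitor of [1] permits acceleration only if its condition `safeBack` holds. In our notation, this requires
$$y+\tfrac12w^2>v+\tfrac12+\tfrac\beta2(v+1)^2. \tag{4}$$
Unlike $\Phi_2$, the right-hand side budgets for a full cycle of acceleration even when the speed limit cuts it short.

**Theorem 4 (Cost of the Monitor).** For standard constants, suppose a three-action controller keeps corridor $G$ and accelerates only when Formula (4) holds. Then, in the original units,
$$G\ \ge\ \frac{(V+\frac34AT)^2}{2}\Big(\frac1b-\frac1A\Big)+\frac94VT+\frac{13}{32}AT^2\ >\ G^* .$$

*Proof.* Apply Lemma 5 with $\nu=\frac12$ and $\mu\in(\frac14,\frac12)$. Formula (4) then holds at $v=V-\mu$ and $w=V-\frac12$ for some $y\le G$. Letting $\mu\to\frac14$ gives
$$G\ \ge\ V+\tfrac14+\tfrac\beta2(V+\tfrac34)^2-\tfrac12(V-\tfrac12)^2=\tfrac\delta2(V+\tfrac34)^2+\tfrac94V+\tfrac{13}{32}.\qquad∎$$

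## 5 Acting Between Observations

We now separate the cost of late information from the cost of holding an action. A *switching controller* observes the other car as before. However, it knows its own position and speed at all times and may change its action at any time. Lemma 1 applies to such controllers unchanged. In this section the constants are arbitrary, and
$$\gamma=\max\Big(\frac1b-\frac1B,\ \frac1\alpha-\frac1A\Big).$$

**Theorem 5 (Switching Controllers).** The infimum of the corridors that switching controllers can keep is $VT+\gamma V^2/2$.

In particular, a car with both weak brakes and a weak engine pays only for the larger of its two deficits.

*Proof. Lower bound.* Let observations be $T$ apart, and let the ego car always receive its weakest forces. Let the other car accelerate to $V$ and stay there. Since $y\le G$, the Lipschitz function $\bar v$ is integrable, so $v\to V$.

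Given $\varepsilon\in(0,V)$, choose an observation after which $v\ge V-\varepsilon$ in this run. Now change the run so that the other car brakes fully from that observation on. The ego car behaves identically for time $T$, so avoiding a collision requires
$$G\ \ge\ y\ \ge\ (V-\varepsilon)T+\frac{(V-\varepsilon)^2}{2b}-\frac{V^2}{2B}.$$
Let $\varepsilon\to0$. The mirrored argument gives the same bound with $\alpha,A$ in place of $b,B$.

*Upper bound.* After each observation, the controller joins the last two observed states of the other car by some admissible motion. One exists, because the true motion is admissible. Call the resulting trajectory $\hat x$. Both cars start at rest with $y=0$, and $\hat x$ is constant for negative times.

The controller follows the delayed car $\hat x(t-T)$, whose state it always knows. There is an observation in $[t-T,t]$ at which $\hat x$ and $x_o$ agree. Hence $0\le x_o(t)-\hat x(t-T)\le VT$. It remains to keep any corridor $H>\gamma V^2/2$ behind the delayed car. Let $y$ and $w$ now refer to that car, and put
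$$\sigma=y-\frac{\gamma v^2}2-\frac{(v^2-w^2)_+}{2B},\qquad \bar\sigma=H-y-\frac{\gamma\bar v^2}2-\frac{(\bar v^2-\bar w^2)_+}{2A}.$$
Both are initially nonnegative, and together they imply $0\le y\le H$ when nonnegative.

Braking never decreases $\sigma$. For $v\le w$, we have $\sigma'=w-v-\gamma vv'\ge0$. For $v>w$, the inequality $(\gamma+1/B)b\ge1$ gives
$$\sigma'=w(1+w'/B)-v\big(1+(\gamma+1/B)v'\big)\ge0.$$
By mirroring, accelerating never decreases $\bar\sigma$. Define
$$S=\{\sigma=0,\ w-v\le\gamma Av\},\qquad \bar S=\{\bar\sigma=0,\ v-w\le\gamma B\bar v\}.$$
The controller brakes until it reaches $\bar S$, then accelerates until it reaches $S$, and repeats. At a state outside $S$ with $\sigma=0$, we have $w>v$ and $\sigma'\ge w-v-\gamma Av>0$. So $\sigma$ cannot become negative before $S$ is reached. The same holds for $\bar\sigma$ and $\bar S$.

Finally, $S$ and $\bar S$ are disjoint. A common point with $v\le w$ would satisfy $\bar v^2-\bar w^2\le2\bar v(w-v)\le2\gamma Av\bar v$. Adding $\sigma=0$ and $\bar\sigma=0$ would then give
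$$H\le\tfrac\gamma2(v^2+\bar v^2)+\gamma v\bar v=\tfrac12\gamma V^2,$$
a contradiction. The case $v\ge w$ is the mirror image. The two sets are compact and the state changes at a bounded rate. The time between switches is therefore bounded below, and the controller is well defined for all time. ∎

## 6 The Action-Space Gap

Table 1 evaluates the bounds for the constants used in [1]: $V=40$, $T=1$, $L=5$ and $\alpha=A=B=5$, in SI units.

**Table 1.** Required room, or equivalently the worst-case following distance, to two decimals.

| Controllers | $B_{\min}=-3$ | $B_{\min}=-5$ |
|---|---|---|
| Switching (infimum, Theorem 5) | 146.67 m | 40.00 m |
| Three actions (minimum, Theorems 1 and 3) | **193.85 m** | **87.19 m** |
| Three actions obeying the monitor (Theorem 4) | ≥ 219.63 m | ≥ 92.03 m |

The difference between the last two rows matters for the case study. The NN specification in [1] covers distances $x_o-x_e$ of up to 200 m. For $B_{\min}=-3$, Theorem 2 gives a network that, from its good states, keeps this distance between 5 m and 199 m forever. In contrast, every collision-free controller that obeys the published monitor can be driven to a distance above 224 m, outside that input range.

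The difference between the first two rows is $\frac54VT-\frac9{16}AT^2$, or about 47 m, regardless of the guaranteed brake force. It is caused by holding one of three actions until the next observation. Larger networks, memory and better training cannot remove it.

Our proofs are on paper and concern the specified dynamics, not the `highway-env` simulator. Theorem 2 gives no bound on network size. For nonstandard constants, Theorem 5 still bounds three-action controllers from below, but their exact threshold remains open.
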